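\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\varphi}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}

\title[From approximate to exact partial equivariance]{From approximate to exact partial equivariance: an averaging operator and a sharp stability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The equivariance of a neural network can be relaxed by allowing a small error, or by requiring it only on some data and for a set $S$ of transformations that need not be a group. The second choice leads to the operators called P-GENEOs.
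In this article we determine when approximately equivariant operators are close to P-GENEOs.
We first construct an analogue of group averaging that makes any operator exactly partially equivariant on an arbitrary data set, with Lipschitz bounds independent of the dimension of the data.
We then show that, for compact $S$, there are only two possibilities.
If $S$ has positive Haar measure in a compact group, every non-expansive operator with equivariance error $\eps$ and values in an invariant convex set of diameter one lies within $O(1/\log(1/\eps))$ of a P-GENEO, and this rate is optimal.
For every other $S$, the distance can exceed an absolute constant however small $\eps$ is.
\end{abstract}

\maketitle

\section{Introduction}

Equivariance with respect to a group is one of the main ways of building prior knowledge into a neural network (\cite{CW}). In the theory of Group Equivariant Non-Expansive Operators, or GENEOs (\cite{BFGQ}), data are bounded real-valued functions, called measurements, and the operators that process them commute with a group action and do not increase distances.
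When the group $G$ is compact, one formula is behind much of what is known about equivariant operators:
\begin{equation}\label{eq:reynolds}
\overline F(\w)=\int_G F(\w g)g^{-1}\,dg.
\end{equation}
The operator $\overline F$ is equivariant whatever $F$ is, and it is non-expansive if $F$ is. Moreover, it lies within $\eps$ of $F$ if $F$ is equivariant up to an error $\eps$.
Thus averaging provides universal equivariant models, and it shows that an operator which is observed to be almost symmetric is a perturbation of a symmetric one.

Many symmetries of real data do not form a group. The usual example is a handwritten `6', which keeps its meaning under small rotations and becomes a `9' under a half-turn.
To model this, Ferrari, Frosini, Quercioli and Tombari \cite{FFQT} introduced Partial GENEOs, or P-GENEOs. For these operators, $F(\p s)=F(\p)s$ is required only for $\p$ in a set $\Phi$ of measurements and $s$ in a set $S$ of transformations.
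They presented \emph{partial} and \emph{approximate} equivariance as two alternative relaxations, and proved that spaces of P-GENEOs are compact and convex under natural assumptions.

Two basic questions remain. How can one make a given operator partially equivariant? And, since training with augmented data only makes the error $\|F(\p s)-F(\p)s\|$ small, is an operator with small error close to a P-GENEO?
Formula \eqref{eq:reynolds} does not help, because it identifies `6' with `9'. Averaging over $S$ alone is not exact. Averaging over everything that can be reached by repeated admissible moves is discontinuous, because an arbitrarily small change of the input can open a passage between two classes.

We answer both questions.
\begin{enumerate}
\item We replace the Haar measure in \eqref{eq:reynolds} by a probability measure depending on $\w$, in such a way that the average of any operator is \emph{exactly} partially equivariant (Theorem~\ref{thm:average}). If the operator has a small error, averaging changes it little and almost preserves its Lipschitz constant. For compact groups no hypothesis on $\Phi$ is needed.
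\item Let $\sigma_S(\eps)$ be the largest possible distance between a non-expansive operator with error $\eps$ and the space of P-GENEOs, when the outputs lie in a convex set of diameter at most $1$. If $S$ generates a compact group and has Haar measure $\mu(S)>0$ in it, then
\[
\frac{1}{1000\log(1/\eps)}\le\sigma_S(\eps)\le 35\,\frac{1+\log(1/\mu(S))}{\log(1/\eps)}.
\]
\item For every other compact set $S$, we have $\sigma_S(\eps)\ge 10^{-5}$ for all $\eps>0$.
\end{enumerate}
The last two statements form our main result, Theorem~\ref{thm:main}. Both lower bounds already hold for classifiers that return a probability vector on three classes.
We also show that, if the outputs are unconstrained, the optimal bound is linear in $\eps$, with a constant determined by the way the translates of $S$ overlap.

\section{Related work}

Approximately equivariant models are studied, for example, in \cite{WWY} and \cite{PT}.
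McNeela \cite{McN} asks, in analogy with Ulam's problem on approximate homomorphisms, under which conditions an almost equivariant map is close to an equivariant one.
If the error is small for all elements of a compact group and for all inputs, the answer is given by \eqref{eq:reynolds}; see \cite{BS} for a recent use of this fact.
We are not aware of an earlier stability theorem for data sets that are not invariant.

Exact equivariance by averaging underlies the universality theorems of \cite{Ya}, frame averaging \cite{Puny}, and the weighted frames of \cite{DLS}, where input-dependent weights are used to restore continuity. These constructions enforce equivariance under a whole group.
Romero and Lohit \cite{RL} restrict group convolutions to a subset of the group, and point out that the resulting equivariance is in general only approximate.
The groupoid networks of \cite{IJP} are exactly equivariant under partial motions of the domain of the signals, on regions that shrink with depth.
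Our operator can be seen as a weighted frame for a partial symmetry, which applies to any network.

Several of our tools have classical origins.
The pseudo-metric of Section~\ref{sec:chains} is a quotient pseudo-metric, related to Roe's warped metrics \cite{Roe}.
The telescoping of logarithms of volumes over a random radius comes from the theory of random partitions (\cite{FRT,LN}).
In the lower bounds, averaging a Lipschitz map over translations follows Lindenstrauss \cite{Li}, the dyadic argument is the usual one for Zygmund's class \cite{Zy}, and the construction by small steps is in the spirit of Wells' results on smooth functions on $c_0$ \cite{We}. We also use a theorem of Kalton and Roberts \cite{KR} and McShane's extension formula \cite{McS}.

\section{Mathematical setting}

\subsection{Data sets and operations}

Throughout, $G$ is a metrizable topological group with identity $e$, and $S\subseteq G$ is a compact set with $e\in S$ and $S\neq\{e\}$. Logarithms are natural unless a base is shown.

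For a set $X$, let $\R_b^X$ be the space of bounded real-valued functions on $X$. The symbol $\|\cdot\|$ always denotes a uniform norm. In particular, for operators, $\|F_1-F_2\|:=\sup_\w\|F_1(\w)-F_2(\w)\|$.
An action of $G$ on $X$ induces a right action on $\R_b^X$ by linear isometries, given by $(\w g)(z):=\w(gz)$.
We call a subset of $\R_b^X$ \textbf{regular} if it is $G$-invariant and the map $g\mapsto \w g$ is continuous for each of its elements $\w$.

\begin{defn}
Let $G$ act on two sets $X$ and $Y$. A \textbf{data system} is a triple of non-empty sets $\Phi\subseteq\Omega\subseteq\R_b^X$ and $\Psi\subseteq\R_b^Y$, where $\Omega$ and $\Psi$ are regular and $\Psi$ is closed and convex.
\end{defn}

Here $\Omega$ is the set of inputs that an operator accepts, and $\Psi$ is the set of allowed outputs. The set $\Phi$ contains the measurements on which the symmetry is required, and it is arbitrary.

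\begin{defn}
The \textbf{defect} of an operator $F\colon\Omega\to\Psi$ is
\[
\sup_{\p\in\Phi,\ s\in S}\|F(\p s)-F(\p)s\|.
\]
A non-expansive operator with defect $0$ is called a \textbf{P-GENEO}.
\end{defn}

\begin{rem}\label{rem:dictionary}
In \cite{FFQT} a P-GENEO is a triple $(F,F',T)$, where $T$ assigns a bijection of $Y$ to each admissible bijection of $X$ and preserves the admissible products and inverses. We encode $T$ by identifying $s$ with the pair $(s,T(s))$ and letting $G$ be a group of pairs. Hence $T$ is not assumed to extend to a homomorphism on a group of bijections of $X$.
Since $e\in S$, the first operator of the triple is a restriction of the second, as shown in \cite{FFQT}. Our P-GENEOs then correspond to the triples $(F|_\Phi,F,T)$ from the perception triple $(\Phi,\Omega,S)$ to $(\Psi,\Psi,T(S))$. They restrict to P-GENEOs on $(\Phi,\Phi',S)$ whenever $\Phi S\subseteq\Phi'\subseteq\Omega$.
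\end{rem}

\begin{rem}
A Banach space with a continuous action by linear isometries embeds isometrically and equivariantly in the bounded functions on its dual unit ball. Therefore the setting includes Euclidean inputs and outputs with orthogonal representations.
\end{rem}

\subsection{A pseudo-metric on posed measurements}\label{sec:chains}

Fix a data system. We think of $(\w,x)\in\Omega\times G$ as the measurement $\w$ seen in the pose $x$.

\begin{defn}
A \textbf{tile} is a set $gS$ with $g\in G$. A finite sequence of tiles is \textbf{linked} if consecutive tiles intersect. It is a \textbf{snake} if, in addition, non-consecutive tiles are disjoint.
\end{defn}

\begin{defn}
A \textbf{chain} from $(\w,x)$ to $(\w',y)$ is a sequence $(\w_1,g_1),\dots,(\w_n,g_n)$ in $\Omega\times G$ such that $\w_ig_i\in\Phi$ for every $i$, the tiles $g_1S,\dots,g_nS$ are linked, $x\in g_1S$ and $y\in g_nS$. The empty chain is allowed when $x=y$. The \textbf{length} of the chain is
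\[
\sum_{i=0}^n\|\w_i-\w_{i+1}\|,\qquad\text{where }\w_0:=\w,\quad \w_{n+1}:=\w'.
\]
We denote by $D((\w,x),(\w',y))\in[0,\infty]$ the infimum of the lengths of these chains.
\end{defn}

\begin{prop}\label{prop:D}
The function $D$ is an extended pseudo-metric on $\Omega\times G$, and
\begin{enumerate}
\item $D((\w,x),(\w',x))\le\|\w-\w'\|$;
\item for every $g\in G$, the map $(\w,x)\mapsto(\w g,g^{-1}x)$ preserves $D$;
\item $D((\p,e),(\p,s))=0$ for every $\p\in\Phi$ and $s\in S$.
\end{enumerate}
\end{prop}
\begin{proof}
Chains can be reversed and concatenated, and the length of a concatenation is at most the sum of the lengths. The empty chain gives (1). Replacing each $(\w_i,g_i)$ by $(\w_ig,g^{-1}g_i)$ gives (2). The chain whose only term is $(\p,e)$ gives (3).
\end{proof}

\begin{lem}\label{lem:snake}
Every chain can be replaced by a chain with the same endpoints and no greater length, whose tiles form a snake.
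\end{lem}
\begin{proof}
If $g_iS$ meets $g_jS$ for some $j>i+1$, delete the terms strictly between $i$ and $j$. The result is a chain, and its length has not increased, by the triangle inequality. Repeat as long as possible.
\end{proof}

To an operator $F\colon\Omega\to\Psi$ we associate the function
\[
u\colon\Omega\times G\to\Psi,\qquad u(\w,x):=F(\w x)x^{-1}.
\]

\begin{lem}\label{lem:chain}
Let $F$ be $L$-Lipschitz with defect at most $\eps$. If a chain with $n$ terms and length $\ell$ joins $(\w,x)$ to $(\w',y)$, then
$\|u(\w,x)-u(\w',y)\|\le L\ell+2n\eps$.
\end{lem}
\begin{proof}
The function $u$ is $L$-Lipschitz in its first variable. Since $\w_ig_i\in\Phi$, for $s\in S$ we have
\[
\|u(\w_i,g_is)-u(\w_i,g_i)\|=\|F(\w_ig_is)-F(\w_ig_i)s\|\le\eps.
\]
So $u(\w_i,\cdot)$ varies by at most $2\eps$ on $g_iS$. Set $x_0=x$ and $x_n=y$, and choose $x_i\in g_iS\cap g_{i+1}S$ for $0<i<n$. It suffices to add the variations of $u$ along
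\[
(\w_0,x_0),\ (\w_1,x_0),\ (\w_1,x_1),\ (\w_2,x_1),\ \dots,\ (\w_n,x_n),\ (\w_{n+1},x_n).\qedhere
\]
\end{proof}

\section{Averaging over a partial symmetry}

In this section $G$ is locally compact, $\mu$ is a left Haar measure, and $\mu(S)>0$. We fix $0<r<R$ and $M\ge1$ such that, for every $\w\in\Omega$,
\begin{equation}\label{eq:M}
\mu\bigl(A(\w)S\bigr)\le M\mu(S),\qquad\text{where } A(\w):=\{g\in G:\operatorname{dist}(\w g,\Phi)<R\}.
\end{equation}
If $G$ is compact and $\mu(G)=1$, this holds with $M=1/\mu(S)$ for every data system and every $R$. It can also hold when \eqref{eq:reynolds} is meaningless.

\begin{ex}
Let $G=\R^2$ act by translations on the set $\Omega$ of bounded uniformly continuous images on $\R^2$, and let $S$ be a disc centred at $0$. Suppose that the images in $\Phi$ have norm at least $1$ and vanish outside a compact window $W$. Take $R\le1/2$. If $g,g'\in A(\w)$, two images of norm at least $1$, supported in $W+g$ and $W+g'$, are at distance less than $1$. Hence $g-g'\in W-W$, and \eqref{eq:M} holds with $M=\mu(W-W+S)/\mu(S)$.
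\end{ex}

\subsection{The averaging measures}

For $\w\in\Omega$ and $t>0$, consider the set of poses
\[
B_t(\w):=\{x\in G: D((\w,e),(\w,x))<t\}.
\]

\begin{lem}\label{lem:balls}
Let $0<t\le R$.
\begin{enumerate}
\item $B_t(\w)$ is a relatively compact Borel set. Either $B_t(\w)=\{e\}$, or $B_t(\w)$ is a union of tiles and $\mu(S)\le\mu(B_t(\w))\le M\mu(S)$.
\item $B_t(\w')\subseteq B_{t+2\|\w-\w'\|}(\w)$.
\item $B_t(\p s)=s^{-1}B_t(\p)$ and $S\subseteq B_t(\p)$, for every $\p\in\Phi$ and $s\in S$.
\item If $F$ is $L$-Lipschitz with defect at most $\eps$, then $\|u(\w,x)-F(\w)\|\le Lt+4M\eps$ for every $x\in B_t(\w)$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a non-empty chain \emph{short} if it joins $(\w,e)$ to some $(\w,x)$ and has length less than $t$. If there are no short chains, $B_t(\w)=\{e\}$. Otherwise $B_t(\w)$ is the union of the last tiles of the short chains. This union does contain $e$, because the first term of a short chain is itself a short chain.

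In a short chain $\|\w-\w_i\|<R$, so $g_i\in A(\w)$ and all the tiles lie in $A(\w)S$. This gives the bounds on the measure. If the $n$ tiles form a snake, those of odd index are disjoint, so $n\le2M$. By Lemmas~\ref{lem:snake} and~\ref{lem:chain}, (4) follows.

Let $K_n\subseteq G^n$ be the compact set of all $(g_1,\dots,g_n)$ with $g_1\in S^{-1}$ and $g_i^{-1}g_{i+1}\in SS^{-1}$ for $i<n$. The tuples that occur in short chains form a relatively open subset $O_n$ of $K_n$. Indeed, if we write $\w_i=\p_ig_i^{-1}$ and keep $\p_i\in\Phi$ fixed, the length is continuous in $(g_1,\dots,g_n)$. Since $K_n$ is metrizable, $O_n$ is $\sigma$-compact. Now $B_t(\w)$ is the union of $\{e\}$ and of the images of the sets $O_n\times S$, $n\le 2M$, under $(g_1,\dots,g_n,s)\mapsto g_ns$. Hence it is $\sigma$-compact and relatively compact, and (1) is proved.

Statement (2) follows from Proposition~\ref{prop:D}(1) and the triangle inequality. Finally, parts (2) and (3) of that proposition give $S\subseteq B_t(\p)$ and
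\[
D((\p s,e),(\p s,x))=D((\p,s),(\p,sx))=D((\p,e),(\p,sx)),
\]
which proves (3).
\end{proof}

Let $\nu_{t,\w}$ be the Dirac measure at $e$ if $B_t(\w)=\{e\}$, and the normalized restriction of $\mu$ to $B_t(\w)$ otherwise. It depends measurably on $t$, because the sets $B_t(\w)$ increase with $t$.

\begin{defn}
The \textbf{partial average} of a continuous operator $F\colon\Omega\to\Psi$ is
\[
\A F(\w):=\int_G F(\w x)x^{-1}\,d\nu_\w(x),\qquad\text{where }
\nu_\w:=\frac1{\log(R/r)}\int_r^R\nu_{t,\w}\,\frac{dt}t.
\]
\end{defn}

The integrand is a continuous function with values in the closed convex set $\Psi$, and $\nu_\w$ is a probability measure with compact support. So $\A F(\w)$ is well defined and belongs to $\Psi$. The measures $\nu_\w$ do not depend on $F$ or on the output space.

\subsection{Properties of the partial average}

The key estimate is that a small change of $\w$ changes $\nu_{t,\w}$ little on average over $t$. We denote by $\nu\wedge\nu'$ the largest measure below both $\nu$ and $\nu'$.

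\begin{lem}\label{lem:tv}
Let $\w,\w'\in\Omega$ and $\tau(t):=1-(\nu_{t,\w}\wedge\nu_{t,\w'})(G)$. Then
\[
\int_0^R\tau(t)\,dt\le2(1+\log M)\|\w-\w'\|.
\]
\end{lem}
\begin{proof}
Put $\rho=\|\w-\w'\|$. Let $t_0$ be the infimum of the $t\in(0,R]$ for which $B_t(\w)\cup B_t(\w')\ne\{e\}$, with $t_0=R$ if there are none. Then $\tau=0$ on $(0,t_0)$, so the values $t\le t_0+2\rho$ contribute at most $2\rho$ to the integral. We may therefore assume that $t_0+2\rho<R$.

For $t_0<t\le R$, set
\[
v(t):=\max\{\mu(B_t(\w)),\mu(B_t(\w'))\},\qquad \beta(t):=\log\frac{v(t)}{\mu(S)}.
\]
By Lemma~\ref{lem:balls}(1), $0\le\beta\le\log M$. Let $t_0+2\rho<t\le R$. By Lemma~\ref{lem:balls}(2), the set $B_t(\w)\cap B_t(\w')$ contains both $B_{t-2\rho}(\w)$ and $B_{t-2\rho}(\w')$. In particular, $\nu_{t,\w}$ and $\nu_{t,\w'}$ are both normalized restrictions of $\mu$, and
\[
\tau(t)=1-\frac{\mu(B_t(\w)\cap B_t(\w'))}{v(t)}\le1-\frac{v(t-2\rho)}{v(t)}\le\beta(t)-\beta(t-2\rho).
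\]
Hence
\[
\int_{t_0+2\rho}^R\tau\le\int_{t_0+2\rho}^R\beta-\int_{t_0}^{R-2\rho}\beta\le\int_{R-2\rho}^R\beta\le2\rho\log M.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:average}
For every continuous operator $F\colon\Omega\to\Psi$, the operator $\A F$ has defect $0$. If $F$ is $L$-Lipschitz with defect at most $\eps$, then
\[
\|\A F-F\|\le LR+4M\eps,
\]
and $\A F$ is Lipschitz with constant at most
\[
L+\frac{4(1+\log M)}{\log(R/r)}\Bigl(L+\frac{4M\eps}{r}\Bigr).
\]
\end{thm}
\begin{proof}
Let $\p\in\Phi$ and $s\in S$. By Lemma~\ref{lem:balls}(3) and the left invariance of $\mu$, the measure $\nu_{\p s}$ is the image of $\nu_\p$ under $x\mapsto s^{-1}x$. Therefore
\[
\A F(\p s)=\int_G F(\p ss^{-1}x)(s^{-1}x)^{-1}\,d\nu_\p(x)=\A F(\p)s.
\]
The bound on $\|\A F-F\|$ follows from Lemma~\ref{lem:balls}(4).

Now fix $\w,\w'\in\Omega$ and $t\in[r,R]$, and put $\rho=\|\w-\w'\|$. Write $\nu_{t,\w}=\lambda+\alpha$ and $\nu_{t,\w'}=\lambda+\alpha'$, where $\lambda=\nu_{t,\w}\wedge\nu_{t,\w'}$. The positive measures $\alpha$ and $\alpha'$ have mass $\tau(t)$, and
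\begin{align*}
\int u(\w,\cdot)\,d\nu_{t,\w}-\int u(\w',\cdot)\,d\nu_{t,\w'}
&=\int\bigl(u(\w,\cdot)-u(\w',\cdot)\bigr)d\lambda+\tau(t)\bigl(F(\w)-F(\w')\bigr)\\
&\quad+\int\bigl(u(\w,\cdot)-F(\w)\bigr)d\alpha-\int\bigl(u(\w',\cdot)-F(\w')\bigr)d\alpha'.
\end{align*}
The first two terms together have norm at most $L\rho$. By Lemma~\ref{lem:balls}(4), each of the last two has norm at most $\tau(t)(Lt+4M\eps)$. Integrating in $t$, we get
\[
\|\A F(\w)-\A F(\w')\|\le L\rho+\frac2{\log(R/r)}\Bigl(L+\frac{4M\eps}r\Bigr)\int_r^R\tau(t)\,dt,
\]
and Lemma~\ref{lem:tv} concludes the proof.
\end{proof}

In particular, every universal family of networks gives a universal family of exactly partially equivariant ones.

\begin{cor}
Let $\mathcal N$ be a family of continuous operators $\Omega\to\Psi$ whose uniform closure contains all the non-expansive ones. Then every P-GENEO is a uniform limit of partial averages of elements of $\mathcal N$, and all these averages have defect $0$.
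\end{cor}
\begin{proof}
If $F$ is a P-GENEO and $N\in\mathcal N$, then
\[
\|\A N-F\|\le\|\A N-\A F\|+\|\A F-F\|\le\|N-F\|+R.
\]
Condition \eqref{eq:M} remains true when $R$ decreases, so both terms can be made arbitrarily small.
\end{proof}

\section{The distance from the space of P-GENEOs}

From now on we assume that $G$ is generated by $S$ as an abstract group. This only amounts to passing to a subgroup, with the induced topology. When $G$ is compact, $\mu$ is its Haar probability measure.

\begin{defn}
The \textbf{modulus of stability} $\sigma_S(\eps)$ is the supremum of
\[
\inf\{\|F-\widetilde F\|:\ \widetilde F\colon\Omega\to\Psi\text{ is a P-GENEO}\}
\]
over all actions of $G$, all data systems with $\operatorname{diam}\Psi\le1$, and all non-expansive operators $F\colon\Omega\to\Psi$ with defect at most $\eps$.
\end{defn}

\subsection{The upper bound}

\begin{prop}\label{prop:upper}
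If $G$ is compact and $\mu(S)>0$, then for $0<\eps<1$
\[
\sigma_S(\eps)\le35\,\frac{1+\log(1/\mu(S))}{\log(1/\eps)}.
\]
\end{prop}
\begin{proof}
Put $M=1/\mu(S)$. Averaging any orbit in $\Psi$ gives a point $\psi_0\in\Psi$ fixed by $G$. If $\eps>(4M)^{-2}$, the claimed bound exceeds $1$, and the constant P-GENEO $\psi_0$ suffices.

Otherwise, take $r=\eps^{1/2}$ and $R=\eps^{1/4}$, so that $4M\eps\le r$. Let $F$ be non-expansive with defect at most $\eps$. By Theorem~\ref{thm:average},
\[
\|\A F-F\|\le2\eps^{1/4}\le\frac3{\log(1/\eps)},
\]
and $\A F$ is $(1+\gamma)$-Lipschitz with $\gamma=32(1+\log M)/\log(1/\eps)$. Hence
\[
\widetilde F:=\frac1{1+\gamma}\,\A F+\frac\gamma{1+\gamma}\,\psi_0
\]
is a P-GENEO with values in $\Psi$, and $\|\widetilde F-\A F\|\le\gamma$.
\end{proof}

\subsection{The lower bounds}

Both lower bounds come from one data system. Fix a right-invariant metric inducing the topology of $G$, which exists by the Birkhoff--Kakutani theorem. Let $\U$ be the algebra of bounded uniformly continuous real-valued functions on $G$. It is regular for the action $(ag)(x)=a(gx)$.

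Let $\Delta\subseteq\R^3$ be the set of probability vectors. It has diameter $1$, and we let $G$ act trivially on it. Given $\eps>0$, set $\Psi:=\Delta$ and
\begin{align*}
\Omega&:=\{p\in\U^3: p(x)\in\Delta\text{ for every }x\in G\},\\
\Phi&:=\{p\in\Omega:\|p(s)-p(e)\|\le\eps\text{ for every }s\in S\}.
\end{align*}
These are sets of measurements on $X=G\times\{1,2,3\}$. The operator $F(p):=p(e)$ is non-expansive and has defect at most $\eps$.

\emph{In this subsection, $\delta$ is a number such that $\|\widetilde F-F\|\le\delta$ for some P-GENEO $\widetilde F\colon\Omega\to\Delta$.}
We first show that the constraint on the outputs forces an average of $\widetilde F$ to be almost affine at every scale, including scales much smaller than $\delta$.

\begin{lem}\label{lem:affine}
There are non-expansive real-valued functions $f_x$, $x\in G$, defined on $\{a\in\U:\|a\|\le1/6\}$, such that:
\begin{enumerate}
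\item $|f_x(a)-a(x)|\le\delta$;
\item if $a$ varies by at most $\eps$ on a tile, then $x\mapsto f_x(a)$ is constant on that tile;
\item if $\|a\|\le1/30$ and $\|b\|,\|c\|\le t\le1/30$, then
\[
|f_x(a+b+c)-f_x(a+b)-f_x(a+c)+f_x(a)|\le288\,\delta t.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $o=(\frac13,\frac13,\frac13)$ and $V=(V_1,V_2,-V_1-V_2)$, where $V_1,V_2$ are independent and uniform on $[-\frac1{12},\frac1{12}]$. We identify vectors with constant functions. Let $\mathcal H$ be the set of all $h\in\U^3$ with $h_1+h_2+h_3=0$ and $\|h\|\le1/6$. For $h\in\mathcal H$ we have $o+V+h\in\Omega$, so we can define
\[
\theta_x(h):=\mathbb E\bigl[\widetilde F\bigl((o+V+h)x\bigr)\bigr]-o,\qquad f_x(a):=\theta_x(a,-a,0)_1.
\]
The map $\theta_x$ is non-expansive, and its three coordinates have sum $0$. Since $F(px)=p(x)$ and $\mathbb EV=0$, we have $\|\theta_x(h)-h(x)\|\le\delta$, which gives (1). If $a$ varies by at most $\eps$ on $gS$ and $p=o+V+(a,-a,0)$, then $pg\in\Phi$. Hence $\widetilde F(pgs)=\widetilde F(pg)$ for all $s\in S$, which gives (2).

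We prove (3) in three steps. First, if $w$ is a constant vector and $h,h+w\in\mathcal H$, then
\begin{equation}\label{eq:shift}
\|\theta_x(h+w)-\theta_x(h)-w\|\le24\,\delta\|w\|.
\end{equation}
Indeed, the vector on the left is $\mathbb E\,\xi(V+w)-\mathbb E\,\xi(V)$, where $\xi(v):=(\widetilde F-F)((o+v+h)x)$ has norm at most $\delta$. In the first two coordinates, $V$ and $V+w$ are uniform on two squares of side $1/6$. The fraction of each square lying outside the other is at most $12\|w\|$, and \eqref{eq:shift} follows.

Second, let $h,h'\in\mathcal H$ have norm at most $1/6-2t$. Then
\begin{equation}\label{eq:coord}
h_i=h_i'\ \text{ and }\ \|h-h'\|\le t\quad\Longrightarrow\quad|\theta_x(h)_i-\theta_x(h')_i|\le48\,\delta t.
\end{equation}
To see this, let $w$ have $i$-th coordinate $2t$ and the other two equal to $-t$. Then $\|h'+w-h\|\le2t$. By \eqref{eq:shift} and non-expansiveness,
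\[
\theta_x(h')_i+2t-48\,\delta t\le\theta_x(h'+w)_i\le\theta_x(h)_i+2t.
\]
Exchanging $h$ and $h'$, we obtain \eqref{eq:coord}.

Third, for $j,k\in\{0,1\}$ put $h^{jk}:=(a+jb+kc,\,-a-jb,\,-kc)$. These functions have norm at most $1/10\le1/6-2t$. Consider
\[
\zeta:=\theta_x(h^{11})-\theta_x(h^{10})-\theta_x(h^{01})+\theta_x(h^{00}).
\]
The functions $h^{j0}$ and $h^{j1}$ have the same second coordinate, so $|\zeta_2|\le96\,\delta t$ by \eqref{eq:coord}. The functions $h^{0k}$ and $h^{1k}$ have the same third coordinate, so $|\zeta_3|\le96\,\delta t$. Hence $|\zeta_1|\le192\,\delta t$. Finally, $\theta_x(h^{j0})_1=f_x(a+jb)$, while \eqref{eq:coord} gives $|\theta_x(h^{j1})_1-f_x(a+jb+c)|\le48\,\delta t$. Adding these bounds proves (3).
\end{proof}

\subsubsection{Arbitrary sets of transformations}

\begin{prop}\label{prop:log}
If $0<\eps\le1/2$, then $\delta\ge1/(1000\log(1/\eps))$.
\end{prop}
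\begin{proof}
Choose $s\in S\setminus\{e\}$ and $b\in\U$ with $0\le b\le1$, $b(e)=1$ and $b(s)=0$. Let $q(t):=f_e(tb)-f_s(tb)$ for $0\le t\le1/15$. By Lemma~\ref{lem:affine}(2), $q(t)=0$ when $t\le\eps$. By Lemma~\ref{lem:affine}(1), $15\,q(1/15)\ge1-30\delta$. Applying Lemma~\ref{lem:affine}(3) to $f_e$ and $f_s$, with $a=0$ and both increments equal to $tb$, we get
\[
\Bigl|\frac{q(2t)}{2t}-\frac{q(t)}t\Bigr|\le288\,\delta\qquad\text{for }0<t\le1/30.
\]
Let $n=\lceil\log_2(1/\eps)\rceil\le3\log(1/\eps)$. Summing over $t=2^{-j}/15$ for $j=1,\dots,n$ gives $1-30\delta\le288\,n\delta$. Hence $1\le318\,n\delta\le954\,\delta\log(1/\eps)$.
\end{proof}

\subsubsection{Thin sets of transformations}

We say that $S$ is \textbf{thin} if $G$ is not compact, or $G$ is compact and $\mu(S)=0$. For thin sets we will raise a measurement in steps of height $\eps$, on smaller and smaller unions of tiles, so that $f_x$ falls behind at every step. We need the following result.

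\begin{thm}[Kalton and Roberts \cite{KR}]\label{thm:KR}
Let $m$ be a real-valued function on an algebra of sets, with $m(\emptyset)=0$ and $|m(E\cup E')-m(E)-m(E')|\le\eta$ for all disjoint $E,E'$. Then there is a finitely additive real-valued function $\lambda$ such that $|m(E)-\lambda(E)|\le45\,\eta$ for all $E$.
\end{thm}

We call a list $Q_1,\dots,Q_n$ of non-empty compact subsets of $G$ \textbf{sparse} if no point belongs to more than $n/2$ of them.

\begin{lem}\label{lem:lag}
Assume $\delta\le10^{-5}$ and $\eps\le1/30$. Let $Q_1,\dots,Q_n$ be sparse, $x\in G$, and $a\in\U$ with $\|a\|\le1/30$. Then there are an index $i$ and $b\in\U$, with $0\le b\le1$ and $b=1$ on $Q_i$, such that
\[
f_x(a+\eps b)\le f_x(a)+\tfrac34\eps.
\]
\end{lem}
\begin{proof}
If finitely many compact sets have empty intersection, so do their sufficiently small metric neighbourhoods. Hence there are $b_1,\dots,b_n\in\U$, with $0\le b_i\le1$ and $b_i=1$ on $Q_i$, such that at most $n/2$ of them are non-zero at any point. For $I\subseteq\{1,\dots,n\}$, put
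\[
\pi_I:=\prod_{i\in I}b_i\prod_{i\notin I}(1-b_i).
\]
These non-negative functions satisfy $\sum_I\pi_I=1$ and $\sum_{I\ni i}\pi_I=b_i$. Moreover, $\pi_I=0$ unless $I$ belongs to $\mathcal I:=\{I:|I|\le n/2\}$. For $E\subseteq\mathcal I$, define
\[
m(E):=\frac1\eps\Bigl(f_x\Bigl(a+\eps\sum_{I\in E}\pi_I\Bigr)-f_x(a)\Bigr).
\]
Then $m\le1$, since $f_x$ is non-expansive. By Lemma~\ref{lem:affine}(3), $m$ satisfies the hypothesis of Theorem~\ref{thm:KR} with $\eta=288\,\delta$. So there is an additive $\lambda$ with $|m-\lambda|\le45\cdot288\cdot10^{-5}<1/6$.

Let $E_i:=\{I\in\mathcal I:i\in I\}$ and $E^+:=\{I\in\mathcal I:\lambda(\{I\})>0\}$. We have
\[
\frac1n\sum_{i=1}^n\lambda(E_i)=\sum_{I\in\mathcal I}\frac{|I|}n\lambda(\{I\})\le\frac12\lambda(E^+)\le\frac7{12}.
\]
Therefore $m(E_i)\le\frac7{12}+\frac16=\frac34$ for some $i$, and we take $b=b_i$.
\end{proof}

A \textbf{patch} is the union of a non-empty finite family of tiles whose intersection graph is connected. Patches are compact, and their left translates are patches.

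\begin{lem}\label{lem:patch}
If $S$ is thin, then for every patch $K$ there is a patch containing a sparse list of left translates of $K$.
\end{lem}
\begin{proof}
If $G$ is not compact, choose $g\notin KK^{-1}$. Then $K$ and $gK$ are disjoint, so they form a sparse list.

If $G$ is compact, then $\mu(K)=0$. Choose a continuous $c\colon G\to[0,1]$ with $c=1$ on $K$ and $\int c\,d\mu\le1/4$. The map $g\mapsto c(g^{-1}\,\cdot)$ is continuous in the uniform norm, and its integral is the constant function $\int c\,d\mu$. So this constant is a uniform limit of averages $\frac1n\sum_ic(g_i^{-1}\,\cdot)$, with repetitions allowed. One of these averages is at most $1/2$ everywhere, and the corresponding list $g_1K,\dots,g_nK$ is sparse.

In both cases it remains to connect the translates. The tile $gS$ meets $gsS$ and $gs^{-1}S$ for every $s\in S$. Since $S$ generates $G$, any two tiles are joined by a linked sequence. Hence finitely many additional tiles suffice.
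\end{proof}

\begin{prop}\label{prop:thin}
If $S$ is thin and $0<\eps\le1/30$, then $\delta>10^{-5}$.
\end{prop}
\begin{proof}
Suppose that $\delta\le10^{-5}$. Let $\ell=\lfloor1/(30\eps)\rfloor$, so that $1/60\le\ell\eps\le1/30$. By Lemma~\ref{lem:patch}, there are patches $K_0=S,K_1,\dots,K_\ell$ such that each $K_{j+1}$ contains a sparse list of left translates of $K_j$.

For $j=0,\dots,\ell$ we construct a left translate $P_j$ of $K_{\ell-j}$ and a function $a_j\in\U$, with $0\le a_j\le j\eps$, such that
\begin{equation}\label{eq:induction}
a_j(x)=j\eps\quad\text{and}\quad f_x(a_j)\le\delta+\tfrac34j\eps\qquad\text{for every }x\in P_j.
\end{equation}
We start with $P_0=K_\ell$ and $a_0=0$. Given $P_j$ and $a_j$ with $j<\ell$, fix $x\in P_j$ and a sparse list $Q_1,\dots,Q_n\subseteq P_j$ of left translates of $K_{\ell-j-1}$. Take $i$ and $b$ from Lemma~\ref{lem:lag}, and set
\[
P_{j+1}:=Q_i,\qquad a_{j+1}:=a_j+\eps b.
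\]
Then $a_{j+1}=(j+1)\eps$ on $P_{j+1}$, and $f_x(a_{j+1})\le\delta+\frac34(j+1)\eps$. Since $a_j$ is constant on $P_j$, the function $a_{j+1}$ varies by at most $\eps$ on $P_j$. By Lemma~\ref{lem:affine}(2), and because $P_j$ is a patch, $f_y(a_{j+1})=f_x(a_{j+1})$ for every $y\in P_j$. As $P_{j+1}\subseteq P_j$, this proves \eqref{eq:induction} for $j+1$.

For $x\in P_\ell$, Lemma~\ref{lem:affine}(1) now gives $\ell\eps-\delta\le f_x(a_\ell)\le\delta+\frac34\ell\eps$. Hence $\delta\ge\ell\eps/8\ge1/480$, a contradiction.
\end{proof}

\subsection{The dichotomy}

\begin{thm}\label{thm:main}
Let $S\ne\{e\}$ be a compact subset of a metrizable group, with $e\in S$, and let $G$ be the subgroup that it generates.
\begin{enumerate}
\item If $G$ is compact and $\mu(S)>0$, then for $0<\eps\le1/2$
\[
\frac1{1000\log(1/\eps)}\le\sigma_S(\eps)\le35\,\frac{1+\log(1/\mu(S))}{\log(1/\eps)}.
\]
\item Otherwise, $\sigma_S(\eps)\ge10^{-5}$ for every $\eps>0$.
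\end{enumerate}
\end{thm}
\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:log} give (1). Proposition~\ref{prop:thin} gives (2), since $\sigma_S$ is non-decreasing.
\end{proof}

\begin{rem}
The numerator of the upper bound cannot be replaced by a function of $\mu(S)$ of smaller order. Let $G=\R/2\pi\mathbb Z$ and $S=[-\vartheta,\vartheta]$, so that $\mu(S)=\vartheta/\pi$. Let $\Phi=\Omega$ be the orbit of the function equal to $|x|/\pi$ on $[-\pi,\pi]$, and let $\Psi=[0,1]$ with the trivial action. The operator $F(\w)=\w(0)$ has defect $\mu(S)$, while every P-GENEO is constant. Hence $\sigma_S(\mu(S))\ge1/2$.
\end{rem}

\begin{rem}
The lower bounds also hold for compact convex perception triples, which are the ones studied in \cite{FFQT}. Suppose that no P-GENEO lies within $\delta$ of the operator $F(p)=p(e)$. The requirements on $\widetilde F\in\Delta^\Omega$ are closed conditions, each involving at most two measurements. By Tychonoff's theorem, they already fail on a finite set $\Omega_0\subseteq\Omega$. So they fail on $(\Phi_0,\Phi_0',S)$, where $\Phi_0$ is the convex hull of $\Omega_0\cap\Phi$ and $\Phi_0'$ is the closed convex hull of $\Omega_0\cup\Phi_0S$. Both sets are compact.
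\end{rem}

\begin{rem}
Because $\Phi$ is arbitrary, it can be chosen after training. Suppose that $\sup_{s\in S}\|F(\w s)-F(\w)s\|$ has mean at most $\eps^2$ under some probability distribution on $\Omega$. By Markov's inequality, it is at most $\eps$ on a set $\Phi$ of probability at least $1-\eps$, and the upper bound applies to this set.
\end{rem}

\begin{ex}
The rotations of the plane or of space by angles at most $\vartheta>0$ fall under case (1). For rotations of space this remains true for every continuous map $T$ as in Remark~\ref{rem:dictionary}, with values in a metrizable group. Indeed, by the monodromy principle, $T$ comes from a homomorphism defined on the universal cover $SU(2)$. So the pairs $(s,T(s))$ form a neighbourhood of the identity in a compact quotient of $SU(2)$.

In contrast, the set of small rotations about one coordinate axis at a time is thin, and so is any finite set containing a rotation of infinite order.
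\end{ex}

\subsection{Unconstrained outputs}

The logarithm in Theorem~\ref{thm:main} is due to the requirement that the outputs stay in $\Psi$. Let $\kappa\le\infty$ be the supremum of the number of tiles in a snake. If $G$ is compact, then $\kappa\le2/\mu(S)$.

\begin{prop}\label{prop:free}
If $\kappa<\infty$, every non-expansive operator with defect at most $\eps$ lies within $\kappa\eps$ of a non-expansive operator $\Omega\to\R_b^Y$ with defect $0$. For any $\kappa\le\infty$, no constant smaller than $\kappa/2-1$ has this property for all data systems.
\end{prop}
\begin{proof}
Define, with the infimum taken pointwise on $Y$,
\[
\widetilde F(\w):=\kappa\eps+\inf_{(\w',x)\in\Omega\times G}\bigl(u(\w',x)+D((\w',x),(\w,e))\bigr).
\]
The choice $(\w',x)=(\w,e)$ gives $\widetilde F\le F+\kappa\eps$. Lemmas~\ref{lem:snake} and~\ref{lem:chain} give $\widetilde F\ge F-\kappa\eps$. By Proposition~\ref{prop:D}(1), $\widetilde F$ is non-expansive. For $\p\in\Phi$ and $s\in S$ we have
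\[
u(\w's,s^{-1}x)=u(\w',x)s,\qquad D((\w's,s^{-1}x),(\p s,e))=D((\w',x),(\p,e)),
\]
and hence $\widetilde F(\p s)=\widetilde F(\p)s$.

Conversely, let $g_1S,\dots,g_nS$ be a snake with $n\ge3$. For $1<i<n$, choose $b_i\in\U$ with values in $[0,1]$, equal to $0$ on the tiles before the $i$-th and to $1$ on those after it. The function $a=\eps\sum_ib_i$ varies by at most $\eps$ on each of the $n$ tiles. It equals $0$ on the first and $(n-2)\eps$ on the last. Take $\Omega=\U$, $\Phi=\{ag_1,\dots,ag_n\}$, $\Psi=\R$ with the trivial action, and $F(\w)=\w(e)$. Then $F$ has defect at most $\eps$. If $\widetilde F$ has defect $0$, then $x\mapsto\widetilde F(ax)$ is constant on the union of the tiles, so $\|\widetilde F-F\|\ge(n-2)\eps/2$.
\end{proof}

\begin{ex}
Let $S$ consist of all horizontal and all vertical translations of the two-dimensional torus. Any two tiles intersect, so $\kappa=2$. A classifier with two classes is an operator with values in $[0,1]$. If it is non-expansive with defect $\eps$, it lies within $2\eps$ of a P-GENEO, by Proposition~\ref{prop:free} followed by truncation. However, $\mu(S)=0$. So, by Proposition~\ref{prop:thin}, no bound tending to $0$ with $\eps$ holds for classifiers with three classes.
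\end{ex}

\section{Conclusions}

We extended group averaging to symmetries that hold only on a data set and only for some transformations. The partial average is exact, applies to any continuous operator, and satisfies Lipschitz estimates that do not involve the dimension of the data.
With it we determined the relation between approximate and partial equivariance for operators with convex sets of outputs. A small equivariance error forces closeness to a P-GENEO, uniformly in the data, exactly when the admissible transformations have positive measure in a compact group. In that case the optimal rate is always $1/\log(1/\eps)$, in contrast with the linear rate for full equivariance.

We did not address the cost of computing the measures $\nu_\w$. We also leave open whether, for a null subset of a compact group with $\kappa<\infty$, stability can be recovered by allowing the corrected operator a fixed Lipschitz constant larger than $1$.

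\end{document}
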